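# Statistical Inequivalence of $f$-Divergence Regularizers: The Sharp Excess Risk for Every $f$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-probability excess risk of the predictor obtained by averaging over the solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is characterized for every strictly convex and differentiable $f$. The setting is bounded regression with $n$ data points, an arbitrary set of models, and an arbitrary reference measure. The benchmark is a quantile of the population risk under the reference measure. At the best regularization factor, the upper and lower bounds match up to absolute constants when the failure probability is at most $1/n$, and up to a factor $\log n$ otherwise. For a fixed quantile and failure probability $1/n$, three facts follow: $i)$ relative entropy yields the rate $(n\log n)^{-1/2}$, reverse relative entropy yields no vanishing rate, and their sum yields $n^{-2/3}$; $ii)$ ERM-$f$DR attains the rate $\log n/n$, which is optimal among all learning algorithms, if and only if the derivative of $f$ is of order $-1/s$ as $s\to0$ and grows at least like a power at infinity; and $iii)$ no increasing transformation of the empirical risk, chosen independently of the data, improves the rate of any $f$.

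## I. Introduction

A common way to control overfitting in empirical risk minimization (ERM) is to optimize over probability measures on the models and to penalize departures from a reference measure. When the penalty is the relative entropy, the solution is a Gibbs measure. Any other $f$-divergence can be used instead, which leads to the ERM-$f$DR problem [1], [2], [4], [5].

Daunas, Esnaola, Perlaza, and Poor [1] solve this problem for strictly convex and differentiable $f$, and work out six classical divergences. They also show that the solution for one divergence is the solution for any other, once the empirical risk is suitably transformed. Their transformation involves a normalization constant and therefore varies with the dataset. This leaves open how the choice of $f$ affects the risk on unseen data, and which $f$ should be chosen. The same question motivates [2], where several divergences are compared numerically.

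For general $f$, identities for the expected generalization error are derived in [3]. Upper bounds on the generalization error or the regret appear in [4], [6], and [7], and their worst-case rates are at best of order $n^{-1/2}$. More is known for the Gibbs measure on finitely many models. Its averaged predictor is optimal in expectation [9], but suboptimal in probability [10]. The procedures of [11] and [12] are optimal in probability, but they evaluate the empirical risk of mixtures of models and are not instances of ERM-$f$DR. None of these works determines the excess risk as a function of $f$.

This paper determines that function for the squared loss, without any assumption on the size of the set of models. Firstly, the excess risk is bounded from both sides by two explicit moduli of $f$. Secondly, the rates of the six divergences in [1] are computed. They fall into four classes, and Jeffreys' divergence improves on the relative entropy by a power of $n$. Thirdly, the functions $f$ that are minimax optimal among all learning algorithms are identified. None of the six is among them, but the sum of the $\chi^2$-divergence and the reverse relative entropy is. Finally, these differences are shown to persist under every fixed continuous increasing transformation of the empirical risk.

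Several ingredients are borrowed. The quantile benchmark comes from online learning [7], [8]. The upper bound uses a pointwise change of measure in the style of [15] and [16], together with the variance gain from averaging used in [11] and [12]. Weights inversely proportional to a risk gap, which the optimal regularizers produce, are known in contextual bandits [13], [14]. The use of an isolated winner among many independent models in the lower bound follows the treatment of the Gibbs measure in [10, Theorem B].

## II. Empirical Risk Minimization Problem

The models form a Borel set $\mathcal M\subseteq\mathbb R^d$, with $d$ arbitrary. The patterns lie in a measurable space $\mathcal X$, and the labels lie in $[0,1]$. A measurable function $h:\mathcal M\times\mathcal X\to[0,1]$ gives the prediction $h_\theta(x)\triangleq h(\theta,x)$ of the model $\theta$.

The dataset $z=((x_1,y_1),\dots,(x_n,y_n))$ consists of independent samples from a probability measure $\mu$ on $\mathcal X\times[0,1]$. The empirical risk of a model $\theta$ and the population risk of a function $g$ are

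$$
\mathsf L_z(\theta)\triangleq\frac1n\sum_{i=1}^n(h_\theta(x_i)-y_i)^2,\qquad \mathsf L(g)\triangleq\int(g(x)-y)^2\,\mathrm d\mu(x,y).\tag{1}
$$

The notation $\mathsf L(\theta)$ stands for $\mathsf L(h_\theta)$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

A probability measure $P$ on $\mathcal M$ defines the *averaged predictor* $\bar h_P\triangleq\int h_\theta\,\mathrm dP(\theta)$. Expanding the square gives

$$
\mathsf L(\bar h_P)=\int\mathsf L(\theta)\,\mathrm dP(\theta)-\mathsf V(P),\qquad \mathsf V(P)\triangleq\int\|h_\theta-\bar h_P\|^2\,\mathrm dP(\theta).\tag{2}
$$

Moreover, $\mathsf V(P)\le\int\|h_\theta-g\|^2\,\mathrm dP(\theta)$ for every function $g$.

## III. The Excess Risk of ERM with $f$-Divergence Regularization

### A. Preliminaries

Throughout, $f:(0,\infty)\to\mathbb R$ is strictly convex and differentiable, with $f(1)=0$. Its derivative $\dot f$ is continuous and strictly increasing. The values $f(0)$ and $\dot f(0)$ are defined as limits. Adding a multiple of $s-1$ to $f(s)$ does not change the divergence, so it is assumed that $\dot f(1)=0$. The inverse $\dot f^{-1}$ is extended by zero on $(-\infty,\dot f(0)]$. Minima and maxima are also written $\wedge$ and $\vee$.

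Given a reference probability measure $Q$ on $\mathcal M$ and a regularization factor $\lambda>0$, the ERM-$f$DR problem is

$$
\min_{P\ll Q}\ \int\mathsf L_z\,\mathrm dP+\lambda\int f\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\mathrm dQ.\tag{3}
$$

Suppose that, for some real $\beta$, the function

$$
r(\theta)\triangleq\dot f^{-1}\Big(-\frac{\beta+\mathsf L_z(\theta)}{\lambda}\Big)\tag{4}
$$

is a probability density with respect to $Q$. Then the measure $P_z$ with density $r$ is the unique solution to (3). This is [1, Theorem 1] when $r>0$. In general, it follows by integrating the tangent inequality for $f$ at $r(\theta)$; see also [4] and [5].

By the intermediate value theorem, such a $\beta$ exists when $\mathcal M$ is finite. It also exists, in $[-1,0]$, when $\lambda\sup\dot f>1$. If there is no such $\beta$, set $P_z=Q$. No result below depends on this convention.

The only property of (4) used in the proofs is that, for all models $\theta$ and $\nu$ with $r(\theta)>0$,

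$$
\mathsf L_z(\theta)+\lambda\dot f(r(\theta))\le\mathsf L_z(\nu)+\lambda\dot f(r(\nu)).\tag{5}
$$

Indeed, the left-hand side equals $-\beta$, and the right-hand side is at least $-\beta$.

### B. Problem Formulation

Fix $p\in(0,1/3]$ and $\delta\in[e^{-n},1/100]$. A *learning problem* is a tuple $(\mathcal M,\mathcal X,h,Q,\mu)$. Its benchmark is the quantile

$$
\mathsf L^{(p)}\triangleq\min\{s:Q(\{\theta:\mathsf L(\theta)\le s\})\ge p\}.\tag{6}
$$

In particular, $\mathsf L^{(p)}\le\mathsf L(\theta)$ for every model with $Q(\{\theta\})\ge p$.

**Definition 1 (Worst-Case Excess Risk).** The quantity $\mathcal E_f(\lambda)$ is the infimum of all $\epsilon\ge0$ such that every learning problem satisfies

$$
\Pr\big[\mathsf L(\bar h_{P_z})-\mathsf L^{(p)}>\epsilon\big]\le\delta.\tag{7}
$$

Both $f$ and $\lambda$ may depend on $n$, $p$, and $\delta$. They do not depend on the learning problem or on the dataset.

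### C. Characterization of the Excess Risk

Let

$$
u\triangleq\log\frac1\delta\vee\log n,\qquad\kappa\triangleq\frac{u}{\log(1/\delta)},\qquad\sigma(t)\triangleq\sqrt{\frac{t+u}{n}}.\tag{8}
$$

Note that $4<u\le n$, that $1\le\kappa\le\log n$, and that $\kappa=1$ whenever $\delta\le1/n$.

A *pair* is an element $(t,w)$ with $0\le t\le n-u$ and $\sigma(t)\le w\le1$. Its *value* is $\sigma(t)^2/w$. The pair is *feasible for $\lambda$* if

$$
\lambda\,\mathsf H(t,w)\le\frac{\sigma(t)^2}{w},\qquad\text{where }\ \mathsf H(t,w)\triangleq\dot f(e^t)-\dot f\Big(1\wedge\frac wp\Big).\tag{9}
$$

**Definition 2 (Underfitting and Overfitting Moduli).** For $\lambda>0$, let

$$
\mathsf U_f(\lambda)\triangleq\sup_{0<w\le1/2}\ w\Big(1\wedge\lambda\Big[\dot f\Big(\frac{1-w}{p}\Big)-\dot f(w)\Big]\Big),\tag{10}
$$

and let $\mathsf O_f(\lambda)$ be the supremum of the values of the pairs that are feasible for $\lambda$. The *rate* of $f$ is

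$$
\Psi_f\triangleq\inf_{\lambda>0}\ \mathsf U_f(\lambda)\vee\mathsf O_f(\lambda).\tag{11}
$$

The modulus $\mathsf U_f$ is the cost of leaving weight $w$ on inferior models. The modulus $\mathsf O_f$ describes a model of reference mass $e^{-t}$ that looks better than the good models by chance. It needs an empirical advantage of about $\lambda\mathsf H(t,w)$ to push their weight below $w$. The value of the pair is the largest advantage that chance can supply and that the variance term in (2) does not offset.

The function $\mathsf U_f$ is nondecreasing, and $\mathsf O_f$ is nonincreasing. The pair $(0,1)$ is always feasible. Hence, for all $A\ge1$,

$$
\mathsf U_f(A\lambda)\le A\,\mathsf U_f(\lambda),\qquad u/n\le\mathsf O_f(\lambda)\le1.\tag{12}
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $f$, $\lambda$, $n$, $p$, and $\delta$ as above,*

$$
c\Big(\mathsf U_f(\lambda)\vee\frac{\mathsf O_f(C\kappa\lambda)}{\kappa}\Big)\le\mathcal E_f(\lambda)\le C\big(\mathsf U_f(\lambda)\vee\mathsf O_f(\lambda/C)\big),\tag{13}
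$$

*and*

$$
\frac c\kappa\,\Psi_f\le\inf_{\lambda>0}\mathcal E_f(\lambda)\le C\,\Psi_f.\tag{14}
$$

*Proof:* The upper bound in (13) is proved in Appendix A. The lower bound is Theorem 4 with $v$ equal to the identity. Rescaling $\lambda$ and using (12) gives (14), after adjusting the constants. ∎

The same argument applies when a single model is drawn from $P_z$.

**Corollary 1.** *Theorem 1 remains true if $\mathsf L(\bar h_{P_z})$ in (7) is replaced by $\int\mathsf L\,\mathrm dP_z$ and $\mathsf H(t,w)$ in (9) is replaced by $\dot f(e^t)$.*

*Proof:* See Appendix C. ∎

In Corollary 1, the pair $(0,\sigma(0))$ is always feasible, so the rate is never below $\sqrt{u/n}$. The faster rates found next are therefore due to averaging.

## IV. Analysis of the Regularization Factor

In this section, $f$ and $p$ are fixed, and the constants implied by $\asymp$, $\lesssim$, and $\gtrsim$ depend only on them.

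### A. The Critical Regularization Factor

**Lemma 1.** *If $\sup_{0<s\le1}s|\dot f(s)|<\infty$, then*

$$
\Psi_f\asymp\Lambda_f\triangleq\sup_{(t,w)}\frac{\sigma(t)^2}{w\,(1+\mathsf H(t,w))},\tag{15}
$$

*where the supremum is over all pairs. Moreover, $\mathcal E_f(2C\Lambda_f)\lesssim\Lambda_f$, with $C$ in (13).*

*Proof:* The assumption gives $\mathsf U_f(\lambda)\lesssim1\wedge\lambda$, and the choice $w=1/2$ in (10) gives the reverse inequality. Also, $\Lambda_f\le1$.

A pair that is feasible for $2\Lambda_f$ satisfies $2\Lambda_f\mathsf H\le\sigma^2/w\le\Lambda_f(1+\mathsf H)$. Thus $\mathsf H\le1$, and $\mathsf O_f(2\Lambda_f)\le2\Lambda_f$. This proves both upper bounds.

Conversely, take a pair whose ratio in (15) is at least $\Lambda_f/2$. Its value is at least $\Lambda_f/2$, and it is feasible for all $\lambda\le\Lambda_f/2$. For larger $\lambda$, it holds that $\mathsf U_f(\lambda)\gtrsim\Lambda_f$. ∎

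### B. Examples

Let $\delta=1/n$ and $n\to\infty$, so that $u=\log n$ and $\inf_\lambda\mathcal E_f(\lambda)\asymp\Psi_f$. By (14), the same rates hold up to a factor $\log n$ for every $\delta\in[1/n,1/100]$. Lemma 1 applies to all rows of the table, the first six of which are the examples in [1].

| Divergence | $\dot f(s)$ | $\inf_\lambda\mathcal E_f(\lambda)$ |
|---|---|---|
| Reverse relative entropy | $1-1/s$ | $1$ |
| Hellinger | $1-1/\sqrt s$ | $1$ |
| Jensen–Shannon | $\log\frac{2s}{s+1}$ | $1$ |
| $\chi^2$ | $2(s-1)$ | $(\log n/n)^{1/2}$ |
| Relative entropy | $\log s$ | $(n\log n)^{-1/2}$ |
| Jeffreys | $\log s+1-1/s$ | $n^{-2/3}$ |
| $\frac12\chi^2$ plus reverse relative entropy | $s-1/s$ | $\log n/n$ |

*1) Reverse Relative Entropy, Hellinger, and Jensen–Shannon Divergences:* Here $\dot f\le1$, so the pair $(n-u,1)$ gives $\Lambda_f\ge1/2$.

*2) $\chi^2$-Divergence:* Here $1+\mathsf H\asymp e^t$, so $\Lambda_f\asymp\sup_t\sigma(t)e^{-t}=\sigma(0)$.

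*3) Relative Entropy:* Here $w(1+\mathsf H)\asymp w(1+t+\log(1/w))$, and the latter is nondecreasing in $w$. It therefore suffices to take $w=\sigma(t)$, which gives

$$
\Lambda_f\asymp\sup_t\frac{\sigma(t)}{1+t+\log(1/\sigma(t))}.
$$

For $t\le u$, the ratio is of order $(nu)^{-1/2}$. For $t\ge u$, it is at most $\sqrt{2/(nt)}$.

*4) Jeffreys' Divergence and Intermediate Rates:* More generally, let $-\dot f(s)\asymp s^{-\alpha}$ as $s\to0$ and $\dot f(s)\asymp(\log s)^\gamma$ as $s\to\infty$, with $0<\alpha\le1$ and $\gamma\ge1/2$. Then $w(1+\mathsf H)\asymp w(1+t)^\gamma+w^{1-\alpha}$, and it again suffices to take $w=\sigma=\sigma(t)$.

For $t\ge u$, the ratio in (15) is of order $n^{-\gamma}\sigma^{1-2\gamma}\wedge\sigma^{1+\alpha}$. The first term is nonincreasing in $\sigma$, the second is increasing, and they meet at $\sigma=n^{-\gamma/(2\gamma+\alpha)}$. For $t\le u$, the ratio is at most of order $(u/n)^{(1+\alpha)/2}$, which is smaller. Hence,

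$$
\Psi_f\asymp n^{-\gamma(1+\alpha)/(2\gamma+\alpha)}.\tag{16}
$$

Jeffreys' divergence is the case $\alpha=\gamma=1$, and every exponent in $[1/2,1)$ occurs for some $f$.

The last row of the table follows from Theorem 2.

The dependence on $\lambda$ can be abrupt. For Jeffreys' divergence, the pair with $t=n^{1/3}$ and $w=\sigma(t)$ has $\mathsf H\asymp n^{1/3}$ and value of order $n^{-1/3}$. By (13) and Lemma 1, the excess risk is at least of order $n^{-1/3}$ when $\lambda$ is a small multiple of $n^{-2/3}$, and of order $n^{-2/3}$ when $\lambda$ is a large multiple of it. This threshold is distinct from the minimum regularization factor of [1], since the solution exists here for all $\lambda>0$.

## V. Optimal Regularization Functions

The following theorem identifies the regularizers that cannot be improved upon by any method.

**Theorem 2.** *Fix $f$ and $p$, let $\delta=1/n$, and let $n\to\infty$. The worst-case excess risk of every learning algorithm, defined as in (7), is at least $\log n/(16n)$. Moreover, $\inf_\lambda\mathcal E_f(\lambda)\lesssim\log n/n$ if and only if*

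$$
-\dot f(s)\asymp\frac1s\ \text{ as }s\to0\qquad\text{and}\qquad\liminf_{s\to\infty}\frac{\log\dot f(s)}{\log s}>0.\tag{17}
$$

*Proof:* The first claim is a standard two-point bound. Let $\mathcal M=\mathcal X=\{0,1\}$, let $Q$ be uniform, and let $h(\theta,x)=\theta x$. Let $\Pr[x=1]=u/(4n)$ and $y=\theta^\star x$, so that $\mathsf L^{(p)}=0$. With probability at least $e^{-u/2}$, all data points equal $(0,0)$. On this dataset, for one of the two values of $\theta^\star$, the prediction at $x=1$ errs by at least $1/2$ with probability at least $1/2$. Thus the excess risk is at least $u/(16n)$ with probability at least $e^{-u/2}/2>\delta$.

By (14), it remains to show that (17) is equivalent to $\Psi_f\lesssim u/n$.

*Sufficiency.* Under (17), Lemma 1 applies. Since $w\ge e^{-u/2}$ for every pair, there is an $\eta>0$ such that $w(1+\mathsf H)\gtrsim1+e^{\eta t-u/2}$. Hence,

$$
\Lambda_f\lesssim\sup_{t\ge0}\frac{t+u}{n(1+e^{\eta t-u/2})}\lesssim\frac un,
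$$

as is seen by treating $t\le u/\eta$ and $t>u/\eta$ separately.

*Necessity.* Suppose that $\mathsf U_f(\lambda_n)\vee\mathsf O_f(\lambda_n)\le Au/n$ for all large $n$, with $A\ge1$. Below, $A_1,A_2,A_3$ are positive constants. The choice $w=1/2$ in (10) gives $\lambda_n\le A_1u/n$.

Fix $w\le1/(2A)$. For large $n$, $(0,w)$ is a pair whose value exceeds $Au/n$, so it is not feasible. That is,

$$
-\lambda_nw\,\dot f(1\wedge w/p)>u/n.\tag{18}
$$

It follows that $-w\dot f(1\wedge w/p)\ge1/A_1$ for all such $w$. Applied to a single $w$, (18) also gives $\lambda_n\ge A_2u/n$. The bound on $\mathsf U_f(\lambda_n)$ then yields, as $n\to\infty$, that $-w\dot f(w)\le A/A_2$ for all $w\le1/2$. This proves the first condition in (17). In particular, $-\dot f(1\wedge w/p)\le A_3/w$ for all $w\in(0,1]$.

Next, fix $k\ge2A_1A_3$, and take $t=ku$ and $w=\sigma=\sigma(t)$. For large $n$, the value $\sigma$ of this pair exceeds $Au/n$, so it is not feasible. Since $u/n=\sigma^2/(k+1)$,

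$$
\lambda_n\dot f(n^k)>\sigma-\frac{A_1A_3u}{n\sigma}\ge\frac\sigma2 .
$$

Therefore, $\dot f(n^k)\ge n^{1/3}$ for all large $n$. As $\dot f$ is increasing, the second condition in (17) follows. ∎

The choice $\dot f(s)=s-1/s$ satisfies (17). It is explicit in (4), because $\dot f^{-1}(s)=(s+\sqrt{s^2+4})/2$.

The next theorem allows $p$ to vary with $n$ and gives the best rate over the whole family.

**Theorem 3.** *Up to absolute constants,*

$$
\inf_f\Psi_f\asymp1\wedge\frac{u}{np}\wedge\sqrt{\frac{u+\log(1/p)}{n}}.\tag{19}
$$

*The second term is achieved by $\dot f(s)=1-1/s+p(s-1)$, and the third by the relative entropy.*

*Proof:* Write $m=\log(1/p)\ge1$. The bound $\Psi_f\le1$ holds for all $f$.

For the first function, let $\lambda=4u/(np)$. Then $\mathsf U_f(\lambda)\le2\lambda$ and $\mathsf H+2\ge p(1+we^t)/w$. Every pair satisfies $t+u\le2u(1+we^t)$, because $we^t\ge e^{t/2}\ge t$ when $t>u$. Hence, $\sigma^2/w\le\lambda(\mathsf H+2)/2$. A feasible pair thus has $\mathsf H\le2$, and $\mathsf O_f(\lambda)\le2\lambda$.

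For the relative entropy, let $\lambda=(n(u+m))^{-1/2}$. Then $\mathsf U_f(\lambda)\le\lambda m$. A feasible pair satisfies $\lambda t\le\sigma(t)$, which forces $t\le2(u+m)$. Thus $\mathsf O_f(\lambda)\le\sqrt{3(u+m)/n}$.

For the lower bound, the pair $(0,p\vee\sigma(0))$ is always feasible, and its value is $\frac u{np}\wedge\sqrt{u/n}$. This suffices if $m\le u$. If $m>u$, let $t=\log(1/(2p))\wedge(n-u)$ and $w=\sigma(t)\ge p$. If this pair is feasible, then $\mathsf O_f(\lambda)\ge\sigma(t)$. Otherwise, $\lambda\dot f(1/(2p))>\sigma(t)$, and $\mathsf U_f(\lambda)\ge\sigma(t)/2$. Finally, $\sigma(t)\asymp1\wedge\sqrt{(u+m)/n}$. ∎

Thus, rates below $\sqrt{u/n}$ are available within the family exactly when $p\gg\sqrt{u/n}$. The optimality among all algorithms in Theorem 2 concerns fixed $p$. On finite sets of models, the method of [12] has only a logarithmic dependence on the reference mass of the competing model.

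## VI. Inequivalence under Transformations of the Empirical Risk

Let $v:[0,1]\to\mathbb R$ be continuous and strictly increasing. Define $\mathcal E_{f,v}(\lambda)$ as in Definition 1, with $v\circ\mathsf L_z$ in place of $\mathsf L_z$ in (3)–(5). Like $\lambda$, the function $v$ may depend on $f$, $n$, $p$, and $\delta$.

**Theorem 4.** *Let $\lambda'=\lambda/(v(1/2)-v(1/3))$. There are absolute constants $c,c'>0$ such that*

$$
\mathcal E_{f,v}(\lambda)\ge c\Big(\mathsf U_f(\lambda')\vee\frac{\mathsf O_f(2^{22}\kappa\lambda')}{\kappa}\Big)\ge\frac{c'}{\kappa}\,\Psi_f.\tag{20}
$$

*Proof:* The first inequality is proved in Appendix B. The second follows from (12). ∎

For instance, by [1, Theorem 2], the solution for $\dot f(s)=s-1/s$ is, on each dataset, a Gibbs measure for a transformed empirical risk. For fixed $p$ and $\delta=1/n$, its rate is $\log n/n$. By Theorem 4, the Gibbs measure of any fixed transformation has worst-case excess risk at least of order $(n\log n)^{-1/2}$. The dependence of the transformation on the dataset therefore accounts for a factor of almost $\sqrt n$.

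## VII. Conclusions

The worst-case excess risk of ERM-$f$DR in bounded regression is determined by two scalar optimization problems involving only $\dot f$. The growth of $\dot f$ at infinity limits the weight of models that fit the data by chance. Its behavior at zero determines how much weight good models retain when they fit the data poorly by chance. An optimal regularizer must control both effects, and none of the six classical divergences in [1] does so at the optimal rate. The factor $\kappa\le\log n$ between the bounds for $\delta>1/n$ remains open, and data-dependent regularization factors are not covered.

## Appendix A: Proof of the Upper Bound in Theorem 1

If $\lambda\sup\dot f\le1$, then the pair $(n-u,1)$ is feasible, so $\mathsf O_f(\lambda)=1$ and there is nothing to prove. Otherwise, (4) holds for every dataset.

Let $\varepsilon=e^{-u}\le\delta\wedge\frac1n$, and let $\mathcal G=\{\theta:\mathsf L(\theta)\le\mathsf L^{(p)}\}$. Denote by $Q_{\mathcal G}$ the measure $Q$ conditioned on $\mathcal G$. Since $Q(\mathcal G)\ge p$, it holds that $pQ_{\mathcal G}\le Q$.

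*Step 1: Concentration.* For two models, let $\rho(\theta,\nu)=\|h_\theta-h_\nu\|\le1$ and

$$
\xi(\theta,\nu)=\mathsf L(\theta)-\mathsf L(\nu)-\mathsf L_z(\theta)+\mathsf L_z(\nu).
$$

The difference between their losses is at most $1$ in absolute value, and its second moment is at most $4\rho^2$. Bernstein's inequality [17, Theorem 2.10] therefore gives

$$
\Pr\big[\xi>3\rho\sqrt{s/n}+s/n\big]\le e^{-s}\qquad\text{for all }s\ge0.
$$

Let $N(\theta,\nu)$ be the least $s\ge0$ such that $\xi\le3\rho\sqrt{s/n}+s/n$. Then $\Pr[N>s]\le e^{-s}$, so $\mathbb E\,e^{N/2}\le2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\varepsilon$,

$$
\iint e^{N(\theta,\nu)/2}\,\mathrm dQ(\theta)\,\mathrm dQ_{\mathcal G}(\nu)\le2/\varepsilon.\tag{21}
$$

Fix a dataset satisfying (21), and write $P=P_z$ and $m=P(\mathcal G^c)$. By (2), the excess risk is at most $m$. Since $\varepsilon\le\mathsf O_f(\lambda)$, it can be assumed that $m>\varepsilon$.

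*Step 2: A comparison model.* There is a $\nu\in\mathcal G$ such that, with $\omega=p\,r(\nu)$,

$$
\omega\le1-\frac m2,\qquad\omega\|h_\nu-\bar h_P\|^2\le\frac{8\mathsf V(P)}{m},\qquad\int e^{N(\theta,\nu)/2}\,\mathrm dQ(\theta)\le\frac{16}{\varepsilon^2}.\tag{22}
$$

To see this, draw $\nu$ from $Q_{\mathcal G}$. The three left-hand sides have means at most $1-m$, $\mathsf V(P)$, and $2/\varepsilon$, respectively. By Markov's inequality, the first condition fails with probability at most $(1-m)/(1-m/2)\le1-m/2$. Each of the other two fails with probability at most $m/8$. These probabilities sum to less than one.

Write $\rho=\rho(\theta,\nu)$. The triangle inequality and (22) give

$$
\omega\int_{\mathcal G^c}\rho^2\,\mathrm dP\le2\mathsf V(P)+2m\omega\|h_\nu-\bar h_P\|^2\le18\,\mathsf V(P).
$$

Since $\mathsf L\le\mathsf L^{(p)}$ on $\mathcal G$, and $\nu\in\mathcal G$, it follows from (2) that

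$$
\mathsf L(\bar h_P)-\mathsf L^{(p)}\le\int_{\mathcal G^c}\Big[\mathsf L(\theta)-\mathsf L(\nu)-\frac{\omega\rho^2}{18}\Big]\mathrm dP(\theta).\tag{23}
$$

*Step 3: A pointwise bound.* Let $\mathcal B=\{\theta:r(\theta)<\varepsilon^4e^{N(\theta,\nu)/2}\}$. By (22), $P(\mathcal B)\le16\varepsilon^2\le\varepsilon$.

Fix $\theta\notin\mathcal B$. Then $r(\theta)>0$ and $N(\theta,\nu)\le2\log r(\theta)+8u$. Let $t=\log(r(\theta)\vee1)\wedge(n-u)$ and $\sigma=\sigma(t)$. It holds that

$$
\xi(\theta,\nu)\le17\,\sigma\,(\rho\vee\sigma).\tag{24}
$$

Indeed, if $t<n-u$, then $N/n\le8\sigma^2$. If $t=n-u$, then $\sigma=1$ and $\xi\le2$.

Because $\dot f(s)=\dot f(s\vee1)+\dot f(s\wedge1)$, inequality (5) gives $\mathsf L_z(\theta)-\mathsf L_z(\nu)\le B-A$, where

$$
A=\lambda\big[\dot f(e^t)-\dot f(r(\nu)\wedge1)\big]\ge0,\qquad B=\lambda\big[\dot f(r(\nu)\vee1)-\dot f(r(\theta)\wedge1)\big]\ge0.
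$$

The integrand in (23) is also at most one. It is therefore at most $(1\wedge B)+(J\vee0)$, with

$$
J=17\,\sigma(\rho\vee\sigma)-A-\omega\rho^2/18.
$$

*Step 4: The term $J$.* Suppose that $J>0$. Let $w_0=\sigma/(\rho\vee\sigma)\in[\sigma,1]$, so that $\sigma(\rho\vee\sigma)=\sigma^2/w_0$.

If $\rho\ge\sigma$, then $J>0$ implies $\omega<306w_0$. If $\rho<\sigma$, then $w_0=1\ge\omega$. In both cases, $w=1\wedge306w_0$ satisfies $w\ge\omega\vee\sigma$. Hence $(t,w)$ is a pair and, with $C_0=17\cdot306$,

$$
\lambda\mathsf H(t,w)\le A<17\sigma^2/w_0\le C_0\,\sigma^2/w.
$$

This pair is feasible for $\lambda/C_0$. Consequently, $J\le C_0\sigma^2/w\le C_0\,\mathsf O_f(\lambda/C_0)$.

*Step 5: The term $B$.* The first condition in (22) and the identity $\mathrm dP=r\,\mathrm dQ$ give

$$
\int_{\mathcal G^c}(1\wedge B)\,\mathrm dP\le m\Big(1\wedge\lambda\dot f\Big(\frac{1-m/2}{p}\Big)\Big)+\sup_{0<s\le1}s\big(1\wedge\lambda|\dot f(s)|\big).
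$$

Each term is at most $2\mathsf U_f(\lambda)$, by (10) with $w=m/2$ and $w=s/2$, respectively.

Combining these bounds in (23) yields

$$
\mathsf L(\bar h_P)-\mathsf L^{(p)}\le\varepsilon+4\,\mathsf U_f(\lambda)+C_0\,\mathsf O_f(\lambda/C_0).
$$

Since $\varepsilon\le\mathsf O_f(\lambda/C_0)$, the proof is complete. ∎

## Appendix B: Proof of Theorem 4

The following lemma produces a model that beats all its competitors by chance, and with a margin.

**Lemma 2.** *Let $S_1,S_2,\dots$ be independent, each a sum of $n$ independent uniform signs.*

*(a) If $b=\sqrt{n\log(1/\delta)/128}$, then $\Pr[S_1\ge b]>\delta$.*

*(b) If $2u<t\le n$, there exist $b\in[\sqrt{nt}/32,\sqrt{nt}/16]$ and a positive integer $K\le e^{t/4}$ such that, with probability greater than $\delta$, some $k\le K$ satisfies*

$$
S_k\ge b\qquad\text{and}\qquad\sum_{l\le K,\ l\ne k}\exp\Big(\frac{6\kappa t\,(S_l-b)}{b}\Big)\le\frac1n.\tag{25}
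$$

*Proof:* Let $T(s)=\Pr[S_1\ge s]$. For $2.3\le s\le n$, put $\eta=\sqrt{s/n}$. The Paley–Zygmund inequality gives

$$
\Pr\big[e^{\eta S_1}\ge\tfrac12\cosh^n\eta\big]\ge\tfrac14(1+\tanh^2\eta)^{-n}\ge\tfrac14e^{-s}.
$$

Since $\log\cosh\eta\ge0.43\eta^2$ on $[0,1]$, this event implies $\eta S_1\ge0.43s-\log2\ge s/8$. Therefore,

$$
T(\sqrt{ns}/8)\ge e^{-s}/4.\tag{26}
$$

The choice $s=\frac12\log(1/\delta)$ proves (a), because $\sqrt\delta/4>\delta$.

For (b), let $j=\sqrt{nt}/16$ and $\gamma=t/j$. Note that $e^{t/4}\ge10$. By (26), $T(j)\ge e^{-t/4}/4\ge e^{-t/2}$.

Let $b$ maximize $T(s)e^{\gamma s}$ over $s\le j$. A maximizer exists because this function is upper semicontinuous and vanishes at $-\infty$. Then $e^{\gamma b}\ge T(j)e^t\ge e^{t/2}$, so $b\ge j/2$. Moreover, $T(b-s/\gamma)\le T(b)e^s$ for all $s\ge0$. Hence,

$$
\mathbb E\big[1\wedge e^{2\gamma(S_1-b)}\big]=\int_0^\infty2e^{-2s}\,T(b-s/\gamma)\,\mathrm ds\le2T(b).
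$$

Take $K=\lceil3\delta/T(b)\rceil$, which satisfies $K\le12\delta e^{t/4}+1\le e^{t/4}$. Let $E_k$ be the event that $S_k\ge b$ and

$$
\sum_{l\ne k}\big(1\wedge e^{2\gamma(S_l-b)}\big)\le12\delta.
$$

The sum has mean at most $6\delta$ and is independent of $S_k$, so $\Pr[E_k]\ge T(b)/2$. On $E_k$, it holds that $S_l<b$ for all $l\ne k$. The events are thus disjoint, and their union has probability at least $3\delta/2$.

Finally, $12\delta\le\delta^{1/3}$ and $\gamma\le t/b$. On $E_k$, the sum in (25) is therefore at most

$$
\Big(\sum_{l\ne k}e^{2\gamma(S_l-b)}\Big)^{3\kappa}\le\delta^\kappa=e^{-u}\le\frac1n.\qquad∎
$$

To prove Theorem 4, divide $v$ and $\lambda$ by $v(1/2)-v(1/3)$. This leaves the solution unchanged, so it can be assumed that $v(1/2)-v(1/3)=1$ and $\lambda'=\lambda$.

In all problems below, $\mathcal M$ is finite and all labels are zero. A model is specified by its loss, and its prediction is the square root of that loss.

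*Step 1: Underfitting.* Fix $w\in(0,1/2]$. Let $D=\lambda[\dot f((1-w)/p)-\dot f(w)]$ and $g=(1\wedge D)/12$. The interval $[1/3,1/2]$ contains at least $1/(12g)$ nonoverlapping intervals of length $g$. One of them, say $[s,s+g]$, satisfies $v(s+g)-v(s)\le12g\le D$.

Take two models, $0$ and $1$, with constant losses $s$ and $s+g$ and reference masses $p$ and $1-p$. If $r(1)<w$, then $r(0)>(1-w)/p$, and (5) gives $v(s+g)-v(s)>D$, a contradiction. Model $1$ therefore has weight at least $2w/3$. On every dataset, the excess risk is at least

$$
2\sqrt s\cdot\frac{2w}{3}\big(\sqrt{s+g}-\sqrt s\big)\ge\frac{wg}{3}.
$$

Taking the supremum over $w$ gives

$$
\mathcal E_{f,v}(\lambda)\ge\mathsf U_f(\lambda)/36.\tag{27}
$$

*Step 2: Parameters for overfitting.* Let $s_0$ minimize $v(s)-s$ on $[1/3,1]$. For $s\ge1/2$, it holds that $v(s)-s\ge v(1/2)-1=v(1/3)$. Hence $s_0\in[1/3,1/2]$, and

$$
v(s)-v(s_0)\ge s-s_0\qquad\text{for all }s\in[s_0,1].\tag{28}
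$$

Let $(t,w)$ be feasible for $2^{22}\kappa\lambda$, and write $\sigma=\sigma(t)$. If $t\le2u$ (Case a), take $b$ from Lemma 2(a) and $K=1$. If $t>2u$ (Case b), take $b$ and $K$ from Lemma 2(b). Set

$$
a=\frac{b}{64nw},\qquad\Delta=\frac{ab}{2n}=\frac{b^2}{128n^2w}.
$$

Since $b/n\le\sigma/8\le w/8$, it holds that $\Delta\le a\le1/512$. Furthermore,

$$
\Delta\ge\frac{\sigma^2}{2^{18}\kappa w}\ \text{ in Case a},\qquad\Delta\ge\frac{\sigma^2}{2^{18}w}\ \text{ in Case b}.\tag{29}
$$

Feasibility then gives

$$
\lambda\mathsf H(t,w)\le\frac{\Delta}{16}\ \text{ in Case a},\qquad\lambda\mathsf H(t,w)\le\frac{\Delta}{16\kappa}\ \text{ in Case b}.\tag{30}
$$

Both $\dot f(e^t)$ and $-\dot f(1\wedge w/p)$ are nonnegative, so each is at most $\mathsf H(t,w)$. By (27) and (29), it suffices to prove that $\mathcal E_{f,v}(\lambda)\ge\Delta/144$.

*Step 3: The reference masses.* A mass $q$ is now chosen such that

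$$
\lambda\dot f(1/q)\le\Delta/2.\tag{31}
$$

In Case a, let $q=1-p$, and note that $1/q\le1/(2p)$. If (31) fails, then (10) at $1/2$ gives $\mathsf U_f(\lambda)\ge\Delta/4$, and (27) completes the proof. So (31) can be assumed.

In Case b, let $\zeta=\Delta/(3\kappa t)$. Let $\tau$ minimize $\lambda\dot f(e^s)-\zeta s$ over $s\in[0,t]$, and let $q=e^{-\tau}$. Then (31) follows from (30), and

$$
\lambda\big[\dot f(e^\tau)-\dot f(e^s)\big]\le\zeta(\tau-s)\qquad\text{for all }s\in[0,t].\tag{32}
$$

At $s=t$, this gives $t-\tau\le\lambda\dot f(e^t)/\zeta\le t/4$. Thus $Kq\le e^{-t/2}\le1/n$.

*Step 4: The learning problem.* The pattern $x=(x^{(1)},\dots,x^{(K)})$ is uniform on $\{-1,1\}^K$. The models are as follows:

- Model $0$ has reference mass $p$ and constant loss $s_0+\Delta$.
- Each model $l\in\{1,\dots,K\}$ has reference mass $q$ and loss $s_0+2\Delta-ax^{(l)}$.
- In Case b, one further model has the remaining mass and constant loss $1$.

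Then $\mathsf L^{(p)}=s_0+\Delta$, and the models $1,\dots,K$ have population risk $s_0+2\Delta$. The losses of the models $0,\dots,K$ lie in a subinterval of $[1/4,1]$ of length $2a$. Their predictions therefore differ by at most $2a$.

With $S_l=\sum_{i=1}^nx_i^{(l)}$, the empirical risks are

$$
\mathsf L_z(l)=s_0+2\Delta\,(b-S_l)/b.
$$

Consider the event of Lemma 2, whose probability exceeds $\delta$, and let $k$ be the index with $S_k\ge b$. Then $\mathsf L_z(k)\le s_0$ and $r(k)\le1/q$. By (5) and (28), every model $\theta$ with $r(\theta)>0$ and $\mathsf L_z(\theta)\ge s_0$ satisfies

$$
\lambda\dot f(r(\theta))\le\lambda\dot f(1/q)-(\mathsf L_z(\theta)-s_0).\tag{33}
$$

*Step 5: The weights.* If $r(0)>0$, then (33), (31), and (30) give

$$
\lambda\dot f(r(0))\le-\Delta/2\le\lambda\dot f(1\wedge w/p).\tag{34}
$$

Hence, $P_z(\{0\})\le p\wedge w$.

In Case b, consider $l\in\{1,\dots,K\}\setminus\{k\}$, for which $S_l<b$. If $r(l)\le1$, then $P_z(\{l\})\le q$. Otherwise, $s=\log r(l)$ lies in $(0,\tau]$, and (32) and (33) give $2\Delta(b-S_l)/b\le\zeta(\tau-s)$. That is,

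$$
P_z(\{l\})=e^{s-\tau}\le\exp\Big(\frac{6\kappa t\,(S_l-b)}{b}\Big).
$$

By (25), these models have total weight at most $Kq+1/n\le2/n\le w$.

*Step 6: The excess risk.* Let $P'$ be obtained from $P_z$ by moving the weight of the model with loss $1$, if present, to model $k$. This decreases the nonnegative averaged prediction at every pattern. Since the labels are zero, it does not increase the risk.

The measure $P'$ has weight at most $1/3$ on model $0$, and at most $2w$ outside model $k$. Therefore,

$$
\int\mathsf L\,\mathrm dP'-\mathsf L^{(p)}\ge\frac{2\Delta}{3},\qquad\mathsf V(P')\le\int\|h_\theta-h_k\|^2\,\mathrm dP'(\theta)\le2w(2a)^2=\frac\Delta4.
$$

By (2), the excess risk exceeds $\Delta/3$ with probability greater than $\delta$. Thus $\mathcal E_{f,v}(\lambda)\ge\Delta/3$, which completes the proof. ∎

## Appendix C: Proof of Corollary 1

For the upper bound, repeat Appendix A without the term $\omega\rho^2/18$ in (23) and in $J$. In Step 4, $J>0$ gives $\lambda\dot f(e^t)\le A<17\sigma^2/w_0$. Hence $(t,w_0)$ is feasible for $\lambda/17$ in the modified sense, and $J$ is at most $17$ times its value. The other steps are unchanged.

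For the lower bound, repeat Appendix B. Inequality (27) persists because $\int\mathsf L\,\mathrm dP\ge\mathsf L(\bar h_P)$. Steps 2–4 use feasibility only through $\dot f(e^t)$. The first inequality in (34) gives $P_z(\{0\})\le p$. Thus $\int\mathsf L\,\mathrm dP_z-\mathsf L^{(p)}\ge2\Delta/3$ with probability greater than $\delta$. ∎
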